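# Characterizing the Curse of Dimensionality in Uniform Recovery of Two-Layer Neural Networks via Planar Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper characterizes, for every Lipschitz activation, the number of noisy Gaussian samples needed to learn a two-layer network with unit weight vectors to accuracy $\varepsilon$ at every point of the ball of radius $\sqrt d$. Existing lower bounds for uniform recovery rely on depth, infinite width or large biases, and it has been unclear which activations permit polynomial sample complexity at polynomial width. We show that any sum of $k$ ridge functions can be folded into the plane so that its values on a given line are preserved and its Gaussian $L^2$ norm grows by a factor of at most $\sqrt k$. This yields upper and lower bounds that match up to polynomial factors and a constant factor in $\varepsilon$. The sample complexity is polynomial if and only if the even and odd parts of the activation are each affine or have Hermite tails that decay at most polynomially. Every standard smooth activation fails this test. At polynomial width, as $d\to\infty$ and $\varepsilon\to0$ at a moderate rate, the logarithm of the sample complexity is asymptotic to $\frac32(2\sqrt d\log(1/\varepsilon))^{2/3}$ for tanh, logistic, softplus and SiLU, and to $\log(2+\sqrt3)\sqrt{2d\log(1/\varepsilon)}$ for GELU. Least squares attains these bounds, and adaptive queries in the ball cannot improve them.

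## 1 Introduction

A norm-bounded two-layer network with $k$ neurons on $\mathbb R^d$ can be learned in mean square from $\mathrm{poly}(d,k)$ samples, whichever Lipschitz activation it uses. An average guarantee is not enough when the fitted network is later optimized, attacked, or evaluated under a shifted distribution. Such uses require uniform recovery, that is, a small error at every input.

In fixed dimension, uniform convergence rates for neural networks have been obtained by adversarial training [Ima23], by local perturbation arguments [Pen26], and by interpolation inequalities for smoothly activated networks [DLLX26]. The constants in these rates depend on $d$, so the rates do not decide whether polynomially many samples suffice.

When $d$ grows, the main results are negative. Exponentially many samples are needed for a single ReLU neuron with a large bias [DYM21], for bias-free ReLU networks of infinite width [DM23], and for ReLU networks with several hidden layers [BGV23]. The authors of [BGV23] point out that their argument is specific to ReLU, and [GT26] obtained lower bounds for tanh under finite precision by composing layers. These constructions place a spike where no sample is likely to fall, and they use bias, width or depth to build it.

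This leaves open the basic case of one hidden layer, polynomial width and no large biases. Parameter recovery gives uniform guarantees there, but it requires conditioning assumptions on the weights [ZSJ+17]. For general smooth networks, the available guarantees need quasi-polynomially or exponentially many samples; see the discussion in [DM23]. When pre-activations have unit variance, the usual route through polynomial approximation requires degree of order $\sqrt d$, and hence a space of dimension $\exp(\Theta(\sqrt d\log d))$. To our knowledge, neither the set of activations with polynomial sample complexity nor the true complexity for the standard smooth activations has been determined.

We answer both questions for Gaussian inputs. Our contributions are the following.

- **A reduction to the plane.** Theorem 3.3 folds any sum of $k$ ridge functions on $\mathbb R^d$ into a sum of ridge functions on $\mathbb R^2$, at the optimal cost $\sqrt k$. The profiles are arbitrary, so planar interpolation inequalities for networks carry over to every dimension.

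- **A formula for every activation.** Theorems 2.3 and 4.4 express the sample complexity through one quantity: the Gaussian energy of a single planar neuron at and above the angular frequency given by the approximate degree of the activation. Theorem 5.2 deduces a necessary and sufficient condition for polynomial sample complexity.

- **Exact exponents for smooth activations.** Theorem 5.4 identifies the logarithm of the sample complexity, including its leading constant. It grows as $d^{1/3}$ for tanh, logistic, softplus and SiLU, and as $d^{1/2}$ for GELU. Theorem 5.5 shows that the exponent $1/3$ persists under bounded biases and unequal weight norms.

Section 2 introduces the model and the lower bound. Section 3 describes folding, and Section 4 derives the matching upper bound. Section 5 treats specific activations, and Section 6 concludes. All proofs are in the Supplementary Materials that follow the references.

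We use the following notation. Throughout, $d\ge2$, $R=\sqrt d$, $\varepsilon\in(0,1)$ and $\Omega=\{x\in\mathbb R^d:|x|\le R\}$, where $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|_\infty$ for the uniform norm on $\Omega$, and $\|\cdot\|_2$ for the $L^2$ norm under the standard Gaussian measure of the appropriate dimension. Let $u_\theta=(\cos\theta,\sin\theta)$. The activation $\sigma$ is Lipschitz, with even and odd parts $\sigma_\pm(t)=(\sigma(t)\pm\sigma(-t))/2$. The coefficients of $g:\mathbb R\to\mathbb R$ in the orthonormal Hermite basis $(h_l)$ are $\hat g_l$. The variable $S_l$ is a sum of $l$ independent random signs. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $c,C>0$ may change from line to line and depend only on $\sigma$, and on the parameter $B$ where it appears. We write $a\sim b$ if $a/b\to1$.

## 2 Limits of Uniform Recovery

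This section shows that networks depending on only two directions can already be hard to recover. Section 2.1 states the lower bound, and Section 2.2 explains how smoothness enters it.

### 2.1 A Lower Bound on the Sample Complexity

We observe i.i.d. pairs
$$
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n,
$$
where $X_i$ is standard Gaussian in $\mathbb R^d$ and $\xi_i$ is an independent standard normal variable. The target belongs to
$$
\mathcal F(d,k)=\Big\{x\mapsto\sum_{i=1}^k a_i\sigma(w_i\cdot x):\ |w_i|=1,\ \sum_{i=1}^k|a_i|\le1\Big\}.
$$
No separation or linear independence of the weights is assumed. Each pre-activation has unit variance, and the inputs concentrate near the boundary of $\Omega$.

Let $N(d,k,\varepsilon)$ be the least $n$ for which some estimator satisfies $\mathbb P(\|\hat f-f_0\|_\infty\le\varepsilon)\ge3/4$ for all $f_0\in\mathcal F(d,k)$. Define $N^{\rm ad}(d,k,\varepsilon)$ in the same way for learners that choose each $X_i\in\Omega$ after seeing the earlier responses.

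Two features of the activation govern these quantities.

**Definition 2.1 (Approximate degree).** For $g\in\{\sigma,\sigma_+,\sigma_-\}$, let $e_m(g;r)$ be the uniform distance on $[-r,r]$ from $g$ to the polynomials of degree less than $m$. For $m=0$, only the zero polynomial is allowed. If $e_0(g;R)>\varepsilon$, set
$$
D(g,\varepsilon)=\max\{m\ge0:e_m(g;R)>\varepsilon\}.
$$

Thus $D(g,\varepsilon)$ is the least degree of a polynomial within $\varepsilon$ of $g$ on $[-R,R]$. Symmetrizing that polynomial shows that $D(\sigma_+,\varepsilon)$ is even and $D(\sigma_-,\varepsilon)$ is odd. Jackson's inequality $e_m(g;r)\le Cr/m$ [DL93] gives
$$
D(g,\varepsilon)+1\le CR/\varepsilon. \tag{1}
$$

**Definition 2.2 (Angular energy).** For $j\in\mathbb Z$, let
$$
c_j(g;r)=\frac1{2\pi}\int_0^{2\pi}g(r\cos\theta)e^{-\mathrm ij\theta}\,d\theta,\qquad
\lambda_j(g)=\int_0^\infty c_j(g;r)^2\,re^{-r^2/2}\,dr.
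$$
The angular energy of $g$ from frequency $m$ on, and its uniform analogue, are
$$
\Lambda_m(g)=\sum_{|j|\ge m}\lambda_j(g),\qquad
\Lambda_m^*(g)=\int_0^\infty e_m(g;r)^2\,re^{-r^2/2}\,dr.
$$

Section S1 shows that the energy can also be computed from Hermite coefficients:
$$
\lambda_j(g)=\sum_{l\ge0}\hat g_l^{\,2}\,\mathbb P(S_l=j). \tag{2}
$$
The complexity of the activation is
$$
K(d,\varepsilon)=\max_{g\in\{\sigma_+,\sigma_-\}}\frac1{\Lambda_{D(g,\varepsilon)}(g)},
$$
where a part with $e_0(g;R)\le\varepsilon$ contributes $0$. The denominators are positive by (2), since $g$ is not a polynomial of degree less than $D(g,\varepsilon)$.

**Theorem 2.3.** Let $g\in\{\sigma_+,\sigma_-\}$ satisfy $e_0(g;R)>\varepsilon$, and let $m=D(g,\varepsilon)$. If $k\ge4(m+1)$, then
$$
N(d,k,\varepsilon)\ge\frac1{4\Lambda_m(g)},
\qquad\text{and, for } d\ge4,\qquad
N^{\rm ad}(d,k,\varepsilon)\ge\frac1{30\Lambda^*_m(g)}.
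$$

### 2.2 The Role of Smoothness in the Lower Bound

The proof uses a network whose weights lie in a plane and whose angular frequencies below $m$ cancel. Its absolute value exceeds $\varepsilon$ at a point of $\Omega$ in that plane. At an input whose projection onto the plane has length $r$, its absolute value is at most $e_m(g;r)$. For a typical input, $r$ is of order one.

If $g$ has a kink, $e_m(g;1)$ decays only polynomially in $m$. If $g$ is analytic, it decays exponentially, and the network is visible only at the rare inputs with a large projection. Smoothness thus lets a small network hide from the data.

Planar networks with vanishing low frequencies were used in [DKKZ20] to prove statistical query lower bounds for $L^2$ learning. Here the cancellation is chosen by Chebyshev alternation, and the conclusion is information-theoretic. A related contrast between ReLU and smooth activations, based on moment matching, appears in the stability theory of multiset embeddings [DD25].

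## 3 Folding a Network into the Plane

To match Theorem 2.3, we must show that the other $d-2$ directions give a network little extra room to hide. Section 3.1 recalls the matrix inequality that we need, and Section 3.2 states the reduction.

### 3.1 Preliminaries

The case $l'=0$ of the next lemma is Vybíral's variant of the Schur product theorem [Vyb20], a relative of the Welch bound [Wel74].

**Lemma 3.1.** Let $z_1,\dots,z_k$ be unit vectors, let $\beta\in\mathbb R^k$, and let $l\ge l'\ge0$ be integers of the same parity. Then
$$
\sum_{i,i'}\beta_i\beta_{i'}(z_i\cdot z_{i'})^l\ \ge\ \frac1k\sum_{i,i'}\beta_i\beta_{i'}(z_i\cdot z_{i'})^{l'}\ \ge\ 0 .
$$

### 3.2 Mathematical Formulation of Folding

**Definition 3.2 (Fold).** Let $f(x)=\sum_{i=1}^kg_i(w_i\cdot x)$, where $|w_i|=1$ and each $g_i$ is continuous with $\|g_i\|_2<\infty$. For a unit vector $v$, let $\theta_i=\arccos(w_i\cdot v)$. The fold of $f$ along $v$ is
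$$
f^v(y)=\frac12\sum_{i=1}^k\big[g_i(u_{\theta_i}\cdot y)+g_i(u_{-\theta_i}\cdot y)\big],\qquad y\in\mathbb R^2 .
$$

Each weight vector is rotated about the axis $v$ into a common plane and is split evenly between the two sides of the axis.

**Theorem 3.3.** For every unit vector $v$,
$$
f^v(t,0)=f(tv)\quad\text{for all }t\in\mathbb R,\qquad\text{and}\qquad \|f^v\|_2\le\sqrt k\,\|f\|_2 .
$$

The factor $\sqrt k$ cannot be improved. Equality holds if every $g_i$ equals $h_2$ and $v,w_1,\dots,w_k$ are orthonormal. Folding preserves the activation, the biases, the weight norms and the total size of the outer coefficients. It therefore maps a network class into its planar version with twice the width.

## 4 Uniform Recovery by Least Squares

We first bound the $L^2$ error and then pass to the uniform norm by interpolation, the scheme also used in [DLLX26]. The exponent and the constant of the classical Gagliardo–Nirenberg inequality depend on $d$. Section 4.1 gives a replacement for networks, and Section 4.2 applies it.

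### 4.1 An Interpolation Inequality

In the plane, the $L^2$ norm controls the low angular frequencies of the weights.

**Proposition 4.1.** Let $g\in\{\sigma_+,\sigma_-\}$, and let $m\ge0$ have the parity of $g$. For $F(y)=\sum_{i=1}^\kappa a_ig(u_{\theta_i}\cdot y)$, put $\nu_j=\sum_ia_ie^{\mathrm ij\theta_i}$. Then
$$
\Lambda_m(g)\sum_{|j|\le m,\ j\equiv m\ (\mathrm{mod}\ 2)}|\nu_j|^2\ \le\ C\kappa(m+1)^2\|F\|_2^2 .
$$

Combining this with Theorem 3.3 gives an inequality in every dimension.

**Theorem 4.2.** Let $f(x)=\sum_{i=1}^ka_i\sigma(w_i\cdot x)$ with $|w_i|=1$. For every $\varepsilon\in(0,1)$,
$$
\|f\|_\infty\le2\varepsilon\sum_i|a_i|+\frac{Ckd}{\varepsilon}\,K(d,\varepsilon)^{1/2}\,\|f\|_2 .
$$

### 4.2 Matching Bounds on the Sample Complexity

For later use, we allow biases and unequal norms in the $L^2$ bound. For fixed $B\ge1$, let
$$
\mathcal F_B(d,k)=\Big\{x\mapsto\sum_{i=1}^ka_i\sigma(w_i\cdot x+b_i):\ B^{-1}\le|w_i|\le B,\ |b_i|\le B,\ \sum_i|a_i|\le1\Big\}.
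$$
Let $\mathcal G$ be $\mathcal F(d,k)$ or $\mathcal F_B(d,k)$. With $T=\sqrt d+2\sqrt{\log n}$, define
$$
\hat f_n\in\mathop{\arg\min}_{f\in\mathcal G}\sum_{i:\,|X_i|\le T}(Y_i-f(X_i))^2 .
$$
With probability at least $1-1/n$, no observation is discarded. The following estimate is standard.

**Proposition 4.3.** For every $f_0\in\mathcal G$, we have $\mathbb E\|\hat f_n-f_0\|_2^2\le Ckd^2\log^2(nd)/n$.

We can now state the general result.

**Theorem 4.4.** Let $\sigma$ be any Lipschitz activation, and put $M=k^3d^4\varepsilon^{-4}\big(1+K(d,\varepsilon/5)\big)$. Then
$$
N(d,k,\varepsilon)\le CM\log^2M,
$$
and this bound is achieved by $\hat f_n$. Conversely, if $k\ge C\sqrt d/\varepsilon$, then
$$
N(d,k,\varepsilon)\ge\tfrac14K(d,\varepsilon).
$$

All superpolynomial growth of the sample complexity is therefore captured by $K$, which is computed from a function of one variable. Theorem 4.2 is deterministic, so it also applies to any other $L^2$ learner that outputs a network of this form.

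## 5 Sample Complexity for Specific Activations

Section 5.1 classifies the activations with polynomial sample complexity. Section 5.2 computes the exponents for smooth activations, and Section 5.3 adds biases and unequal weight norms.

### 5.1 Activations with Polynomial Sample Complexity

**Definition 5.1 (Rough function).** A function $g$ is *rough* if there is $C$ such that $\sum_{l\ge m}\hat g_l^{\,2}\ge m^{-C}$ for all $m\ge2$.

**Theorem 5.2.** For a Lipschitz activation $\sigma$, the following are equivalent.

1. There is $C$ such that $N(d,k,\varepsilon)\le(dk/\varepsilon)^C$ for all $d$, $k$ and $\varepsilon$.
2. Each of $\sigma_+$ and $\sigma_-$ is affine or rough.

If these conditions fail, there is $\varepsilon_0>0$ such that neither $N(d,d,\varepsilon_0)$ nor $N^{\rm ad}(d,d,\varepsilon_0)$ is bounded by a polynomial in $d$.

A piecewise smooth function with a jump in some derivative is rough; see Section S5. The condition therefore holds for ReLU, leaky ReLU, ELU and hard tanh. A smooth function whose derivatives all have finite Gaussian $L^2$ norm is never rough, because $\sum_ll(l-1)\cdots(l-q+1)\hat g_l^{\,2}=\|g^{(q)}\|_2^2$ for every $q$. The condition thus fails for tanh, logistic, softplus, SiLU, GELU and Mish. Both parities matter: it also fails for $\mathrm{ReLU}+\tanh$, whose odd part is smooth and not affine.

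### 5.2 Exact Exponents for Smooth Activations

We say that $\sigma$ is of *logistic type* if it is one of
$$
\tanh t,\qquad \frac1{1+e^{-t}},\qquad \mathrm{softplus}(t)=\log(1+e^t),\qquad \mathrm{SiLU}(t)=\frac t{1+e^{-t}} .
$$
It is of *Gaussian type* if it is $\Phi(t)$ or $\mathrm{GELU}(t)=t\Phi(t)$.

**Assumption 5.3.** The dimension $d$ tends to infinity, and $d\le k\le d^{O(1)}$. The quantity $L=\log(1/\varepsilon)$ satisfies $L\to\infty$ and $L=o(\sqrt d)$.

**Theorem 5.4.** Under Assumption 5.3,
$$
\log N(d,k,\varepsilon)\sim
\begin{cases}
\frac32\big(2\sqrt d\,L\big)^{2/3}&\text{for logistic type},\\[4pt]
\log(2+\sqrt3)\,\sqrt{2dL}&\text{for Gaussian type}.
\end{cases}
$$
In both cases, $\log N^{\rm ad}\ge(1-o(1))\log N$. If instead $\varepsilon$ is fixed and sufficiently small, then $\log N$ has exact order $d^{1/3}$ and $d^{1/2}$, respectively.

The four logistic-type activations share the same constant, although their singularities do not all lie at the same distance $\rho$ from the real axis. The reason is that $D\sim RL/\rho$, while $\log(1/\Lambda_m)\sim\frac32(2\rho m)^{2/3}$, so $\rho$ cancels.

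These results are consistent with the fast rates in $n$ that smoothness provides in fixed dimension. They quantify how large $n$ must be before any uniform guarantee is possible on $\Omega$.

### 5.3 Biases and Unequal Weight Norms

Let $N_B(d,k,\varepsilon)$ denote the sample complexity for the class $\mathcal F_B(d,k)$.

**Theorem 5.5.** Let $\sigma$ be of logistic type, and fix $B\ge1$. Under Assumption 5.3, for all large $d$,
$$
\big(\tfrac32-o(1)\big)\big(2\sqrt d\,L\big)^{2/3}\ \le\ \log N_B(d,k,\varepsilon)\ \le\ C\big(\sqrt d\,L\log d\big)^{2/3}.
$$

In this class, neurons with the same direction can nearly cancel one another, and Proposition 4.1 is no longer available. Folding still applies. We solve the resulting planar problem by continuing each angular Fourier coefficient analytically in the radius.

## 6 Conclusion

Uniform recovery of a two-layer network from Gaussian data reduces to a planar problem, at a cost polynomial in the width. This reduction gives the sample complexity for every Lipschitz activation and separates the polynomial cases from the others. The smooth activations considered here lie strictly between polynomial and exponential complexity, with exponents $d^{1/3}$ and $d^{1/2}$.

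Our bounds are statistical, and we do not claim that least squares can be computed efficiently. The classification and the exact constants concern unit weights without biases. With biases and unequal norms, a factor $(\log d)^{2/3}$ remains between our bounds on the logarithm of the sample complexity.

# Supplementary Materials

## S1 Planar Identities

For unit vectors $z,z'$ and a standard Gaussian vector $X$, we use the classical identity
$$
\mathbb E\,h_l(z\cdot X)h_{l'}(z'\cdot X)=\mathbf 1\{l=l'\}(z\cdot z')^l. \tag{S1}
$$

A standard planar Gaussian vector is $y=ru_\theta$, where $\theta$ is uniform and $r$ is independent with density $re^{-r^2/2}$. Moreover, $g(u_\alpha\cdot y)=\sum_jc_j(g;r)e^{\mathrm ij(\theta-\alpha)}$. Computing $\mathbb E\,g(u_0\cdot y)g(u_\alpha\cdot y)$ once by Parseval's identity and once by (S1) gives
$$
\sum_j\lambda_j(g)e^{\mathrm ij\alpha}=\sum_l\hat g_l^{\,2}\cos^l\alpha .
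$$
Since $\cos^l\alpha=\mathbb E e^{\mathrm i\alpha S_l}$, this proves (2). For $F$ and $\nu_j$ as in Proposition 4.1, it also gives
$$
\|F\|_2^2=\sum_j\lambda_j(g)|\nu_j|^2=\sum_l\hat g_l^{\,2}Q_l, \tag{S2}
$$
where
$$
Q_l=\sum_{i,i'}a_ia_{i'}(u_{\theta_i}\cdot u_{\theta_{i'}})^l=\sum_j\mathbb P(S_l=j)|\nu_j|^2 .
$$

Write $c_j=c_j(g;r)$. Bessel's inequality and truncation of the Fourier series give
$$
\Big(\sum_{|j|\ge m}c_j^2\Big)^{1/2}\le e_m(g;r)\le\sum_{|j|\ge m}|c_j|. \tag{S3}
$$
Integrating in $r$ and using Minkowski's inequality, we obtain
$$
\Lambda_m\le\Lambda_m^*\le\Big(\sum_{|j|\ge m}\lambda_j^{1/2}\Big)^2. \tag{S4}
$$

Since $g$ is Lipschitz, $\sum_jj^2c_j^2\le Cr^2$. Carlson's inequality states that $(\sum_{j\ge1}x_j)^4\le\pi^2\sum x_j^2\sum j^2x_j^2$ for $x_j\ge0$. With (S3), it gives $e_m(g;r)^2\le Cr(\sum_{|j|\ge m}c_j^2)^{1/2}$ for $m\ge1$. By Cauchy–Schwarz,
$$
\Lambda_m^*\le C\Lambda_m^{1/2},\qquad m\ge1. \tag{S5}
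$$

## S2 Proof of Theorem 2.3

**The hard network.** By Chebyshev's alternation theorem [DL93], the error of the best approximation to $g$ of degree less than $m$ takes the values $\pm e_m(g;R)$ alternately at $m+1$ points $t_i=R\cos\theta_i$ of $[-R,R]$.

Let $\alpha_0,\dots,\alpha_m$ be the weights of the divided difference at these points, scaled so that $\sum_i|\alpha_i|=1$. They alternate in sign and annihilate polynomials of degree less than $m$. Hence $|\sum_i\alpha_ig(t_i)|=e_m(g;R)$. Define
$$
F(y)=\frac12\sum_{i=0}^m\alpha_i\big[g(u_{\theta_i}\cdot y)+g(u_{-\theta_i}\cdot y)\big].
$$

Its frequencies are $\nu_j=\sum_i\alpha_i\cos j\theta_i$, and $|\nu_j|\le1$. They vanish for $|j|<m$, because $\cos j\theta$ is a polynomial of degree $|j|$ in $\cos\theta$. Consequently, replacing $g$ in the definition of $F$ by a polynomial of degree less than $m$ gives the zero function. Together with (S2), this yields
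$$
|F(R,0)|>\varepsilon,\qquad\|F\|_2^2\le\Lambda_m(g),\qquad|F(y)|\le e_m(g;|y|).
$$

For a $2\times d$ matrix $U$ with orthonormal rows, put $f_U(x)=F(Ux)$. Expanding $g$ in terms of $\sigma$ shows that $\pm f_U\in\mathcal F(d,4(m+1))$. These two functions are more than $2\varepsilon$ apart on $\Omega$. If a learner succeeds, their data laws must therefore have total variation distance at least $1/2$.

**Gaussian inputs.** The Kullback–Leibler divergence between the two laws is $2n\|F\|_2^2$. Pinsker's inequality gives $1/4\le n\Lambda_m(g)$.

**Adaptive inputs.** Let $P_0$ be the law of the transcript when the regression function is zero. By the chain rule,
$$
\mathrm{KL}(P_0\,\|\,P_{\pm f_U})=\tfrac12\sum_{i=1}^n\mathbb E_0F(UX_i)^2 .
$$
Draw $U$ uniformly at random. If $|x|=R$ and $d\ge4$, then $|Ux|$ has density
$$
\frac{d-2}d\,r\Big(1-\frac{r^2}d\Big)^{(d-4)/2}\le e^2re^{-r^2/2},\qquad0\le r\le R .
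$$
Since $e_m(g;r)$ is nondecreasing in $r$, it follows that $\mathbb E_UF(Ux)^2\le e^2\Lambda_m^*(g)$ for every $x\in\Omega$.

The law $P_0$ does not depend on $U$. Hence some $U$ makes both divergences at most $e^2n\Lambda_m^*(g)/2$. Pinsker's inequality and the triangle inequality give $1/2\le e\sqrt{n\Lambda_m^*(g)}$. The claim follows because $4e^2<30$. ∎

## S3 Proofs for Section 3

**Proof of Lemma 3.1.** Write $l-l'=2p$. The symmetric matrix $A=\sum_i\beta_iz_i^{\otimes p}(z_i^{\otimes p})^\top$ has rank at most $k$. Therefore
$$
\Big(\sum_i\beta_i\Big)^2=(\operatorname{tr}A)^2\le k\|A\|_F^2=k\sum_{i,i'}\beta_i\beta_{i'}(z_i\cdot z_{i'})^{2p}.
$$
As $\beta$ is arbitrary, the matrix with entries $(z_i\cdot z_{i'})^{2p}-1/k$ is positive semidefinite. The matrix with entries $(z_i\cdot z_{i'})^{l'}$ is a Gram matrix, which proves the second inequality. The entrywise product of these two matrices is positive semidefinite by Schur's theorem, which proves the first. ∎

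**Proof of Theorem 3.3.** Both $f^v(t,0)$ and $f(tv)$ equal $\sum_ig_i(t\cos\theta_i)$.

Write $w_i=\cos\theta_i\,v+\sin\theta_i\,z_i$ with unit vectors $z_i\perp v$, and condition on $v\cdot X=t$. For almost every $t$, the functions
$$
G_i(s)=g_i(t\cos\theta_i+s\sin\theta_i)
$$
are square integrable under the Gaussian measure. Let $\beta_{il}$ be their Hermite coefficients.

Conditionally, $f(X)=\sum_iG_i(z_i\cdot X)$, and the projection of $X$ onto $v^\perp$ is standard Gaussian. By (S1) and Lemma 3.1,
$$
\mathbb E[f(X)^2\mid v\cdot X=t]=\sum_l\sum_{i,i'}\beta_{il}\beta_{i'l}(z_i\cdot z_{i'})^l\ \ge\ \frac1k\sum_{l\text{ even}}\Big(\sum_i\beta_{il}\Big)^2 .
$$
Here we dropped the nonnegative terms with odd $l$ and took $l'=0$ for even $l$.

The function $f^v(t,\cdot)$ is the even part of $\sum_iG_i$. The last sum is thus $\|f^v(t,\cdot)\|_2^2$. Integrating over $t$ completes the proof. ∎

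## S4 Proofs for Section 4

**Proof of Proposition 4.1.** Let $V$ be the sum of the $|\nu_j|^2$ in the statement. Only indices $l$ of the same parity as $m$ contribute to (S2). For these, $\mathbb P(S_l=j)$ is nonincreasing in $|j|$ within that parity class. Hence
$$
Q_l\ge\mathbb P(S_l=m)\,V\ge\frac{\mathbb P(|S_l|\ge m)}{l+1}\,V .
$$

We use this directly when $l\le m^2$. When $l>m^2$, we first apply Lemma 3.1 with $l'=m^2$, which gives
$$
Q_l\ge\frac{Q_{m^2}}\kappa\ge\frac{\mathbb P(|S_{m^2}|\ge m)}{\kappa(m^2+1)}\,V .
$$
The probabilities $\mathbb P(|S_{m^2}|\ge m)$ are positive, and they have a positive limit by the central limit theorem. They are therefore bounded below.

In both cases, $Q_l\ge c\,\mathbb P(|S_l|\ge m)V/(\kappa(m+1)^2)$. Multiply by $\hat g_l^{\,2}$, sum over $l$, and use (2) and (S2). ∎

**Proof of Theorem 4.2.** The even and odd parts of $f$ are $f_\pm(x)=\sum_ia_i\sigma_\pm(w_i\cdot x)$, and $\|f_\pm\|_2\le\|f\|_2$. Fix a sign, let $g=\sigma_\pm$, and write $x=tv$ with $|v|=1$ and $0\le t\le R$.

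If $e_0(g;R)\le\varepsilon$, then $|f_\pm(x)|\le\varepsilon\sum_i|a_i|$. Otherwise, let $m=D(g,\varepsilon)$. Choose a polynomial $P$ of degree $m$, with the parity of $g$, that is within $\varepsilon$ of $g$ on $[-R,R]$. Then
$$
P(t\cos\theta)=\sum_{|j|\le m,\ j\equiv m\ (\mathrm{mod}\ 2)}p_je^{\mathrm ij\theta},\qquad\sum_jp_j^2\le\sup_{[-R,R]}P^2\le Cd .
$$

The fold $f_\pm^v$ has $2k$ terms and frequencies $\nu_j=\sum_ia_i\cos j\theta_i$. Replacing $g$ by $P$ in $f_\pm(x)=\sum_ia_ig(t\cos\theta_i)$ gives
$$
|f_\pm(x)|\le\varepsilon\sum_i|a_i|+\Big|\sum_jp_j\nu_j\Big| .
$$
By Cauchy–Schwarz, Proposition 4.1 and Theorem 3.3, the last term is at most
$$
C\sqrt{dk}\,(m+1)\Lambda_m(g)^{-1/2}\|f_\pm^v\|_2\le Ck\sqrt d\,(m+1)K(d,\varepsilon)^{1/2}\|f\|_2 .
$$
Now use (1) and add the bounds for the two signs. ∎

**Proof of Proposition 4.3.** Consider the functions $\psi=(f-f_0)\mathbf 1\{|x|\le T\}$ for $f\in\mathcal G$. They are bounded by some $H\ge1$ with $H\le CT$. A change of parameters changes $\psi$ uniformly by at most
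$$
CT\Big(\sum_i|a_i-a_i'|+\max_i|w_i-w_i'|+\max_i|b_i-b_i'|\Big).
$$
The class of these functions therefore has a uniform $1/n$-net $\mathcal N$ with $\log|\mathcal N|\le Ckd\log(nd)$.

Put $Z_i(\psi)=\psi(X_i)^2-2\xi_i\psi(X_i)$ and $s=1/(4H^2)$. Then
$$
\mathbb E[e^{-sZ_i(\psi)}\mid X_i]=e^{(2s^2-s)\psi(X_i)^2}\le1-s\psi(X_i)^2/4 .
$$
Thus $\mathbb E\exp\{s[n\|\psi\|_2^2/4-\sum_iZ_i(\psi)]\}\le1$. By Jensen's inequality,
$$
\mathbb E\max_{\psi\in\mathcal N}\Big[\frac n4\|\psi\|_2^2-\sum_iZ_i(\psi)\Big]\le4H^2\log|\mathcal N| .
$$

The function $\hat\psi$ associated with $\hat f_n$ satisfies $\sum_iZ_i(\hat\psi)\le0$. Its nearest point $\tilde\psi$ in $\mathcal N$ then satisfies $\mathbb E\sum_iZ_i(\tilde\psi)\le2H+2$. Since $T^2\le Cd\log(nd)$, we obtain
$$
\mathbb E\|\hat\psi\|_2^2\le2\,\mathbb E\|\tilde\psi\|_2^2+2n^{-2}\le Ckd^2\log^2(nd)/n .
$$

Finally, $|\hat f_n-f_0|\le C(1+|x|)$, and $\mathbb P(|X|>T)\le n^{-2}$ by Gaussian concentration. By Cauchy–Schwarz, the region $|x|>T$ contributes at most $Cd/n$. ∎

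**Proof of Theorem 4.4.** The lower bound follows from Theorem 2.3 and (1).

For the upper bound, $\hat f_n-f_0$ has at most $2k$ neurons, and its outer coefficients have absolute sum at most $2$. Apply Theorem 4.2 with $\varepsilon/5$, then Proposition 4.3 and Markov's inequality. With probability at least $3/4$,
$$
\|\hat f_n-f_0\|_\infty\le\frac{4\varepsilon}5+C\Big(\frac{k^3d^4K(d,\varepsilon/5)\log^2(nd)}{\varepsilon^2n}\Big)^{1/2}.
$$
This is at most $\varepsilon$ when $n$ is a sufficiently large multiple of $M\log^2M$. ∎

## S5 Proof of Theorem 5.2

We first show that (1) has the right order in $R$.

**Lemma S5.1.** If $g\in\{\sigma_+,\sigma_-\}$ is not affine, there are $\varepsilon_0,c_0>0$ such that $D(g,\varepsilon_0)\ge c_0R$ for all large $R$.

*Proof.* Choose $t_0\ge1$ and $\varepsilon_0\in(0,1)$ with $e_2(g;t_0)\ge2\varepsilon_0$. Let $R\ge2t_0$ and $m=D(g,\varepsilon_0)$. We may assume $m\le R/4$.

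Let $P$ have degree $m$ and be within $\varepsilon_0$ of $g$ on $[-R,R]$. The polynomial $Q(t)=(P(t)-P(0))/t$ is bounded by $A=\mathrm{Lip}(g)+2$ on $1\le|t|\le R$. Let $A'=\max_{[-R,R]}|Q|$. Bernstein's inequality $|Q'(t)|\le mA'/\sqrt{R^2-t^2}$ gives $|Q'|\le2mA'/R$ on $[-R/2,R/2]$. Hence $A'\le A+A'/2$, and so $A'\le2A$.

It follows that $|P(t)-P(0)-tQ(0)|\le4At_0^2m/R$ on $[-t_0,t_0]$. Therefore $2\varepsilon_0\le e_2(g;t_0)\le\varepsilon_0+4At_0^2m/R$, which proves the claim. ∎

**Sufficiency.** An affine part contributes a bounded amount to $K$. For $l\ge2m^2+2$, the Paley–Zygmund inequality gives $\mathbb P(|S_l|\ge m)\ge1/12$. By (2), a rough part therefore satisfies
$$
\Lambda_m(g)\ge\tfrac1{12}(2m^2+2)^{-C}.
$$
By (1), $K(d,\varepsilon/5)$ is polynomially bounded in $d/\varepsilon$, and Theorem 4.4 applies.

**Necessity.** Suppose a part $g$ is neither affine nor rough, and let $\tau_m=\sum_{l\ge m}\hat g_l^{\,2}$. A Lipschitz function that is not affine is not a polynomial, so every $\tau_m$ is positive. Failure of roughness then means that $\log\tau_m/\log m\to-\infty$ along a sequence of $m$ tending to infinity.

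For $m$ in this sequence, take $d=\lceil(m/c_0)^2\rceil$ and $D=D(g,\varepsilon_0)$. When $m$ is large, Lemma S5.1 gives $D\ge m$, and (1) gives $d\ge4(D+1)$. By (2) and (S5), $\Lambda_D(g)\le\tau_m$ and $\Lambda_D^*(g)\le C\tau_m^{1/2}$. Theorem 2.3 now gives superpolynomial lower bounds for both $N(d,d,\varepsilon_0)$ and $N^{\rm ad}(d,d,\varepsilon_0)$. ∎

**The roughness criterion.** Suppose that near some $t_0$, the function $g$ is a nonzero multiple of $(t-t_0)_+^q$ plus a function with Lipschitz $q$-th derivative. On a small fixed interval $I$ around $t_0$, its finite differences satisfy $\|\Delta_\delta^{q+1}g\|_{L^2(I)}\ge c\delta^{q+1/2}$ for small $\delta$.

The Hermite partial sum $P$ of degree less than $m$ satisfies $\|P^{(q+1)}\|_2\le m^{(q+1)/2}\|g\|_2$. Therefore
$$
c\delta^{q+1/2}\le C\|g-P\|_2+C\delta^{q+1}m^{(q+1)/2}.
$$
Taking $\delta$ to be a small multiple of $m^{-(q+1)}$ shows that $g$ is rough.

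## S6 Proof of Theorem 5.4

Each of the six activations has one affine part, which contributes $O(1)$ to $K$. Let $g$ be the other part. In this section, the index $j$ of $c_j(g;r)$ has the parity of $g$, since the other coefficients vanish.

**Lemma S6.1.** Let $r\ge1$, and suppose that the signs of $c_j(g;r)$ alternate as $j\ge m$ increases in steps of two. Then
$$
e_m(g;r)\ge r\min_{m\le j\le m+9r}|c_j(g;r)| .
$$

*Proof.* Let $J=\lceil r\rceil$, and let $m'\in\{m,m+1\}$ have the parity of $g$. Define
$$
\Psi(\theta)=\sum_{|l|<J}\Big(1-\frac{|l|}J\Big)(-1)^le^{-\mathrm i(m'+2J+2l)\theta}.
$$
The modulus of $\Psi$ is a Fejér kernel evaluated at $\pi-2\theta$, so it has mean one. Moreover, $\Psi$ annihilates trigonometric polynomials of degree less than $m$. Integrating $g(r\cos\theta)$ against $\Psi$ gives
$$
e_m(g;r)\ge\Big|\sum_{|l|<J}\Big(1-\frac{|l|}J\Big)(-1)^lc_{m'+2J+2l}(g;r)\Big| .
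$$
All terms have the same sign, their weights sum to $J$, and their indices lie in $[m,m+9r]$. ∎

### S6.1 Logistic type

**Fourier coefficients.** For $\rho>0$, put $\zeta=e^{-\operatorname{arsinh}(\rho/r)}$. Then
$$
\rho^2+r^2\cos^2\theta=\frac{r^2}{4\zeta^2}\,|1+\zeta^2e^{2\mathrm i\theta}|^2 .
$$
Expand the logarithm of this identity, then differentiate in $\rho$, and finally multiply by $r\cos\theta/\rho$. With $s_j=(-1)^{\lfloor j/2\rfloor}$, these three steps give the following coefficients for $j\ge2$.

| Function of $t$ | Parity of $j$ | $c_j$ |
|---|---|---|
| $\log(\rho^2+t^2)$ | even | $-2s_j\zeta^j/j$ |
| $\rho/(\rho^2+t^2)$ | even | $s_j\zeta^j/\sqrt{r^2+\rho^2}$ |
| $t/(\rho^2+t^2)$ | odd | $s_j\zeta^j/\sqrt{r^2+\rho^2}$ |

Now let $\rho=\pi/2$ for tanh and $\rho=\pi$ for the other three activations, and put $\rho_q=(2q-1)\rho$ for $q\ge1$. Up to affine terms, the classical expansions of tanh and cosh give
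$$
\text{tanh, logistic: }\sum_q\frac{2t}{\rho_q^2+t^2},\qquad
\text{SiLU: }\sum_q\frac{2t^2}{\rho_q^2+t^2},\qquad
\text{softplus: }\sum_q\log\Big(1+\frac{t^2}{\rho_q^2}\Big).
$$
These series converge uniformly on compact sets. For fixed $j$, all terms contribute with the same sign. The signs of $c_j(g;r)$ therefore alternate, and
$$
|c_j(g;r)|=\sum_q\omega_q\,e^{-j\operatorname{arsinh}(\rho_q/r)},
$$
where $\omega_q$ equals $2/\sqrt{r^2+\rho_q^2}$, $2\rho_q/\sqrt{r^2+\rho_q^2}$ or $2/j$, respectively.

Let $r\ge1$ and $j\ge3r$. Then $\omega_1\ge c/j$ and $\omega_q\le2\rho_q/r$. Furthermore,
$$
e^{-3r\operatorname{arsinh}(\rho_q/r)}\le(1+\rho_q/r)^{-3r}\le(1+\rho_q)^{-3}.
$$
For the lower bound, keep the term $q=1$. For the upper bound, split $j=3r+(j-3r)$ and use $\rho_q\ge\rho$ in the second factor. This gives
$$
\frac cj\,e^{-j\rho/r}\le|c_j(g;r)|\le\frac Cr\,e^{-j\operatorname{arsinh}(\rho/r)}. \tag{S6}
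$$

**Approximate degree.** Lemma S6.1, (S3) and (S6) imply
$$
\frac{cr}m\,e^{-m\rho/r}\le e_m(g;r)\le Ce^{-m\operatorname{arsinh}(\rho/r)},\qquad r\ge1,\ m\ge3r. \tag{S7}
$$
Taking $r=R$ shows that $D(g,\varepsilon)\sim RL/\rho$ as $R,L\to\infty$. The same holds for $D(g,\varepsilon/5)$.

**Angular energy.** The function $r^2/2+2m\rho/r$ has minimum $\frac32(2\rho m)^{2/3}$, attained at $r_0=(2\rho m)^{1/3}$. Integrating the square of the lower bound in (S6) over $[r_0,r_0+1]$ gives, for $m$ of the parity of $g$,
$$
\Lambda_m\ge\lambda_m\ge\exp\big\{-(\tfrac32+o(1))(2\rho m)^{2/3}\big\}.
$$

To bound $\Lambda_m^*$ from above, split its defining integral into three ranges.

- For $r\le m^{1/4}$, monotonicity in $r$ and (S7) bound the contribution by $Ce^{-cm^{3/4}}$.
- For $r\ge m/3$, the bound $e_m(g;r)\le C(1+r)$ gives a contribution of at most $Ce^{-cm^2}$.
- In between, $\operatorname{arsinh}(\rho/r)=(1-o(1))\rho/r$ uniformly. By (S7), the contribution is at most $Cm^2\exp\{-(\frac32-o(1))(2\rho m)^{2/3}\}$.

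Together with (S4), this proves
$$
\log(1/\Lambda_m)\sim\log(1/\Lambda_m^*)\sim\tfrac32(2\rho m)^{2/3}. \tag{S8}
$$

### S6.2 Gaussian type

**Fourier coefficients.** Let $W$ be the difference of two independent Poisson variables with mean $r^2/8$. Its probabilities are $p_l=\mathbb P(W=l)=e^{-r^2/4}I_l(r^2/4)$, where $I_l$ is the modified Bessel function, and they decrease in $l\ge0$. Since $\mathbb E e^{\mathrm i(\pi+2\theta)W}=e^{-r^2\cos^2\theta/2}$, we have
$$
c_{2l}(\varphi;r)=(-1)^lp_l/\sqrt{2\pi}.
$$

Differentiation in $\theta$ gives $c_j(G)=\frac r{2j}\big(c_{j-1}(G')-c_{j+1}(G')\big)$ for smooth $G$. Apply this with $\Phi'=\varphi$ and $(t\Phi+\varphi)'=\Phi$, and write $\mathrm{GELU}=(t\Phi+\varphi)-\varphi$. All contributions to $c_{2l+1}(\Phi)$ have sign $(-1)^l$, and all contributions to $c_{2l}(\mathrm{GELU})$ have sign $(-1)^{l-1}$. The signs thus alternate, and for $j\ge\max(r,2)$,
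$$
\frac{cr}j\,p_{\lfloor j/2\rfloor}\le|c_j(g;r)|\le Cp_{\lfloor j/2\rfloor-1}.
$$

**Approximate degree.** Take $r=R$. The cumulant generating function of $W$ is $R^2(\cosh s-1)/4$. The Gärtner–Ellis theorem [DZ98] gives the moderate deviation estimate $\log\mathbb P(W\ge l)\sim-2l^2/R^2$ whenever $l/R\to\infty$ and $l/R^2\to0$.

Suppose $m/R\to\infty$ and $m/R^2\to0$, and put $l=\lceil(m+9R)/2\rceil$. Monotonicity gives $lp_l\ge\mathbb P(W\ge l)-\mathbb P(W\ge2l)$. By Lemma S6.1 and (S3),
$$
c(R/m)^2\big[\mathbb P(W\ge l)-\mathbb P(W\ge2l)\big]\le e_m(g;R)\le C\,\mathbb P(W\ge m/2-2).
$$
Hence $\log e_m(g;R)\sim-m^2/(2R^2)$. Under Assumption 5.3, both $D(g,\varepsilon)$ and $D(g,\varepsilon/5)$ are therefore asymptotic to $R\sqrt{2L}$.

**Angular energy.** For a standard normal $Z$, we have $\hat G_l=\mathbb E G^{(l)}(Z)/\sqrt{l!}$ and $\mathbb E\varphi(Z+t)=(4\pi)^{-1/2}e^{-t^2/4}$. Thus
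$$
\hat\varphi_{2p}=(4\pi)^{-1/2}(-1)^p4^{-p}\binom{2p}p^{1/2}.
$$
For $l\ge2$, the Hermite coefficients of $\Phi$ and GELU are $\hat\varphi_{l-1}/\sqrt l$ and $\hat\varphi_{l-2}/\sqrt{l(l-1)}-\hat\varphi_l$. There is no cancellation in the latter, because $\hat\varphi_{l-2}$ and $\hat\varphi_l$ have opposite signs. So $\hat g_l^{\,2}=2^{-l+o(l)}$ along the parity of $g$.

For $0<z<1$, the Fourier expansion of $(1-z\cos\theta)^{-1}$ gives
$$
\sum_lz^l\,\mathbb P(S_l=j)=\frac1{\sqrt{1-z^2}}\Big(\frac z{1+\sqrt{1-z^2}}\Big)^{|j|}.
$$
Only indices $l\ge|j|$ contribute. Comparing (2) with this identity for $z$ just below and just above $1/2$ yields $\log(1/\lambda_j)\sim|j|\log(2+\sqrt3)$. By (S4),
$$
\log(1/\Lambda_m)\sim\log(1/\Lambda_m^*)\sim m\log(2+\sqrt3). \tag{S9}
$$

### S6.3 Completion of the proof

Under Assumption 5.3, $D(g,\varepsilon)=o(d)$ for both types, so Theorem 2.3 applies for large $d$. Substituting the approximate degrees into (S8) and (S9) gives the lower bounds for $N$ and $N^{\rm ad}$.

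Theorem 4.4 gives the matching upper bounds, because $\log(k^3d^4\varepsilon^{-4})=O(\log d+L)$ is of smaller order.

For fixed $\varepsilon\le\varepsilon_0$, Lemma S5.1 and (1) show that both approximate degrees have order $\sqrt d$. The last assertion then follows from (S8) and (S9) in the same way. ∎

## S7 Proof of Theorem 5.5

The lower bound follows from Theorem 5.4, since $\mathcal F(d,k)\subset\mathcal F_B(d,k)$.

For the upper bound, set $H=C_0(RL\log R)^{2/3}$, where the constant $C_0$ is chosen below. We claim that for large $d$, every difference $f$ of two members of $\mathcal F_B(d,k)$ satisfies
$$
\sqrt{2k}\,\|f\|_2\le e^{-H}\quad\Longrightarrow\quad\|f\|_\infty\le\varepsilon .
$$
Proposition 4.3 and Markov's inequality then show that $n=\lceil e^{3H}\rceil$ samples suffice.

Write $f$ as a sum of $2k$ ridge functions with unit directions and profiles $a_iG_i$, where $G_i(s)=\sigma(|w_i|s+b_i)$ and $\sum_i|a_i|\le2$. Fix a unit vector $v$, and let $F=f^v$. By Theorem 3.3, $\|F\|_2\le e^{-H}$, and it suffices to prove $|F(t,0)|\le\varepsilon$ for $0\le t\le R$. The angular Fourier coefficients of $F$ at radius $r$ are
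$$
F_j(r)=\sum_ia_i\cos(j\theta_i)\,c_j(G_i;r).
$$

**Step 1: smallness near the origin.** The function $F$ is $C$-Lipschitz. If $|F(y)|=\eta$, then $|F|\ge\eta/2$ on a disc of radius $c\min(\eta,1)\le1$ around $y$. Hence
$$
\eta^2\min(\eta,1)^2\le Ce^{(|y|+1)^2/2}e^{-2H}.
$$
For large $H$, this gives
$$
|F(y)|\le e^{-H/4}\qquad\text{whenever }|y|\le\sqrt H-1. \tag{S10}
$$

**Step 2: continuation in the radius.** Let $t_0=B(B+1)$. On each of the half-planes $\operatorname{Re}s\ge1$ and $\operatorname{Re}s\le-1$, the activation has a holomorphic extension bounded by $C(1+|s|)$. The same is therefore true of each $G=G_i$ on $|\operatorname{Re}s|\ge t_0$.

Let $j\ge0$, and let $T_j$ be the Chebyshev polynomial of degree $j$. For real $z\ge2t_0$,
$$
\pi c_j(G;z)=\int_{-1}^1\frac{G(zy)T_j(y)}{\sqrt{1-y^2}}\,dy .
$$
Split the integral at $y=\pm t_0/z$. With $y_s=1-s+st_0/z$, the middle and right pieces are
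$$
\frac1z\int_{-t_0}^{t_0}\frac{G(s)T_j(s/z)}{\sqrt{1-s^2/z^2}}\,ds
\qquad\text{and}\qquad
\sqrt{1-t_0/z}\int_0^1\frac{G\big((1-s)z+st_0\big)T_j(y_s)}{\sqrt s\,\sqrt{1+y_s}}\,ds .
$$
The left piece is symmetric to the right one. These expressions are holomorphic on $\operatorname{Re}z\ge2t_0$, because there $|t_0/z|\le1/2$, $\operatorname{Re}(1+y_s)\ge1/2$ and $\operatorname{Re}((1-s)z+st_0)\ge t_0$.

Consider the filled ellipse with foci $\pm1$ and minor semi-axis $t_0/|z|$. It is convex and contains both the point $1$ and the centered disc of radius $t_0/|z|$. It therefore contains every $s/z$ and every $y_s$ above. On this ellipse, $|T_j|\le e^{j\operatorname{arsinh}(t_0/|z|)}$. Since $F_{-j}=F_j$, every $F_j$ extends holomorphically, and for some constant $C_1\ge1$,
$$
|F_j(z)|\le C_1|z|\,e^{|j|t_0/|z|},\qquad\operatorname{Re}z\ge2t_0. \tag{S11}
$$

**Step 3: propagation of smallness.** Put $a=\sqrt H/4$. For large $d$, we have $a\ge1$, $2t_0+2a\le\sqrt H-1$ and $e^{-H/4}\le\varepsilon$. Thus (S10) settles the case $t\le2t_0+2a$.

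Suppose that $2t_0+2a<t\le R$. On $\operatorname{Re}\omega>0$, define
$$
z(\omega)=2t_0+\sqrt{\omega^2+a^2},\qquad\Gamma(\omega)=\frac{F_j(z(\omega))}{C_1z(\omega)},
$$
using the principal square root. By (S11), $\Gamma$ is bounded and holomorphic, and it extends continuously to the imaginary axis. The point $\omega_0=\sqrt{(t-2t_0)^2-a^2}$ lies in $[a,R]$ and satisfies $z(\omega_0)=t$.

For $|y|\le a$, the point $z(\mathrm iy)$ is real and at most $2t_0+a$, so (S10) gives $\log|\Gamma(\mathrm iy)|\le-H/4$. For $|y|>a$, (S11) gives $\log|\Gamma(\mathrm iy)|\le|j|t_0/\sqrt{y^2-a^2}$. The subharmonic function $\log|\Gamma|$ is dominated by the Poisson integral of these bounds:
$$
\log|\Gamma(\omega_0)|\le-\frac H4\cdot\frac2\pi\arctan\frac a{\omega_0}+\frac{2|j|t_0}\pi\int_a^\infty\frac{\omega_0\,dy}{(\omega_0^2+y^2)\sqrt{y^2-a^2}} .
$$
Since $a\le\omega_0$, we have $\frac2\pi\arctan(a/\omega_0)\ge a/(2\omega_0)$. Substituting $y=a\cosh u$ and splitting at $u=\log(2\omega_0/a)$ bounds the integral by $(\log(2\omega_0/a)+\frac12)/\omega_0\le\log(4R)/\omega_0$. Hence
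$$
\log|\Gamma(\omega_0)|\le-\frac1{\omega_0}\Big(\frac{H^{3/2}}{32}-|j|t_0\log(4R)\Big). \tag{S12}
$$

**Step 4: summation.** The functions $\sigma$ and $g$ of Section S6 differ by an affine function. By (S7), there is therefore a constant $C_2$ such that $m=\lceil C_2RL\rceil$ satisfies $e_m(\sigma;2BR)\le\varepsilon/16$. Then $\theta\mapsto F(tu_\theta)$ is within $\varepsilon/8$ of a trigonometric polynomial of degree less than $m$.

The de la Vallée-Poussin operator reproduces such polynomials, has norm at most $3$, and has multipliers in $[0,1]$ supported on $|j|<2m$ [DL93]. Consequently,
$$
|F(t,0)|\le\frac\varepsilon2+\sum_{|j|<2m}|F_j(t)| .
$$

Choose $C_0$ so large that the bracket in (S12) is at least $5RL\log R$ for all $|j|<2m$. Since $\omega_0\le R$, we obtain $|F_j(t)|\le C_1R^{1-5L}$. The sum is then at most $CLR^{2-5L}$, which is below $\varepsilon/2=e^{-L}/2$ for large $d$. This proves the claim and the theorem. ∎
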